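# Universality in Exponential Family Regression: From Squared Error to $\ell_p$ Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under squared Euclidean loss, the minimax rate for estimating a vector of natural parameters over a star-shaped subset of $[-M,M]^n$ is known to be the same in every one-parameter exponential family. We determine for which $\ell_p$ losses this remains true. Let $s\in\{2,3,\dots,\infty\}$ be the number of values taken by the sufficient statistic. For a non-Gaussian family, the minimax $\ell_p$ risk is within constant factors of the Gaussian one, uniformly over all dimensions and all star-shaped sets, if and only if
$$2\le p\le 2s\quad\text{and}\quad p<\infty .$$
In particular, all exponential families share the same rates exactly when $2\le p\le4$.

For finite $s$ we also find the largest possible loss outside this range. If the normalized Gaussian error is $\rho$, then the error in the exponential family is at most of order $\rho^{\alpha}$, where
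$$\alpha=\min\Big\{\frac{p+2}{4},\ 1,\ \frac{2s+2}{p+2}\Big\}.$$
Origin-symmetric polytopes attain this bound. As an application, we express the minimax $\ell_p$ risk of a generalized linear model with an arbitrary design through its leverage scores.

## 1 Introduction

### 1.1 Problem Formulation

Let $Y_1,\dots,Y_n$ be independent, and let $Y_i$ have density
$$f_{\theta_i}(y)=\exp\{\theta_i y-A(\theta_i)\}$$
with respect to a measure $\nu$ on $\mathbb R$. Every one-parameter exponential family takes this form after passing to its sufficient statistic. We assume that $\Theta=[-M,M]$ lies in the interior of $\{A<\infty\}$. Other compact intervals reduce to this case by translating the parameter. We write
$$s=|\operatorname{supp}\nu|\ge 2 .$$
Thus $s=2$ for the Bernoulli family, $s=m+1$ for the binomial family with $m$ trials, and $s=\infty$ for the Poisson and gamma families. We call $f$ *Gaussian* if $\nu$ is a multiple of a normal law.

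The vector $\theta$ belongs to a known set $K\subset\Theta^n$. We assume that $K$ is *star-shaped*: it has a point $x_0$ such that the segment from $x_0$ to any $x\in K$ stays in $K$. For $1\le p<\infty$, the minimax risk and the normalized minimax error are
$$\mathcal R_p(f,K)=\inf_{\hat\theta}\sup_{\theta\in K}\mathbb E_\theta\|\hat\theta-\theta\|_p^p,\qquad \rho_p(f,K)=\big(\mathcal R_p(f,K)/n\big)^{1/p}.$$
We also set $\rho_\infty(f,K)=\inf_{\hat\theta}\sup_{\theta\in K}\mathbb E_\theta\|\hat\theta-\theta\|_\infty$. The model $Y_i\sim N(\theta_i,\sigma^2)$ is denoted by $\mathsf G_\sigma$, and $\mathsf G=\mathsf G_1$.

Li, Yi and Neykov [15] characterized $\mathcal R_2(f,K)$ through the local entropy of $K$. The family enters their answer only through constants. A single coin flip per coordinate is therefore as useful as a Gaussian measurement, whatever the shape of $K$. We ask whether this is special to squared error. Call $p$ *universal for $f$* if
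$$\rho_p(f,K)\asymp\rho_p(\mathsf G,K)\quad\text{for all $n$ and all star-shaped }K\subset\Theta^n,\tag{1.1}$$
with constants depending only on $f$, $M$ and $p$. Which $p$ are universal?

The Bernoulli model shows what can go wrong. Suppose that $K$ forces one coordinate to be a multiple of the average of many others. Gaussian data estimate this average without bias. Binary data estimate the average success probability, which does not determine the average log-odds. The question is whether the loss detects this deficit.

### 1.2 Related Literature

The description of minimax rates by metric entropy goes back to Le Cam [11], Birgé [1], and Yang and Barron [25]. For the Gaussian sequence model, Neykov [18] treated all bounded convex sets, and Prasadan and Neykov [21] treated star-shaped sets. The closest work to ours is [15], which gives (1.1) for $p=2$. Later extensions cover heavy tails and contamination [14, 20], again under quadratic loss. These characterizations use a loss that is comparable to the Kullback–Leibler divergence. We know of no result of the form (1.1) for general $K$ and any $p\ne2$.

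Asymptotic equivalence compares all bounded losses at once. Grama and Nussbaum [7] proved it for exponential family regression over Hölder classes of smoothness above $1/2$. Equivalence results of this type break down for rough classes [3], so they do not reach general $K$. Brown, Cai and Zhou [2] transferred Gaussian wavelet methods to exponential families by variance stabilization. Lee and Courtade [12] showed that, for squared error in the coefficients, the Gaussian linear model is the most favorable generalized linear model. Channel universality theorems [4, 10] compare mutual information across noise models for weak low-rank signals.

Our proofs borrow several ideas.

- The order in Definition 1.2 is a sufficient condition for the less noisy order [9, 17]. It is the classical counterpart of the variance-dominating signed lift of Zhu and Wang, described in [8, Definition 3.1]. Signed kernels also appear in the reductions of [16].
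- Lemma 2.4 combines the test vectors of Goldenshluger's $L_p$ aggregation [6] with the mutual information bound of Russo and Zou [22] and Xu and Raginsky [24].
- The counterexamples use moment-matching priors as in [13]. The obstruction in Theorem 3.2 is a form of the incidental parameter problem [19].

### 1.3 Our Contributions

- We prove (1.1) for every finite $p\in[2,2s]$, with no logarithmic factors and no further condition on $K$. The proof converts estimators from one model to the other and does not need a formula for either risk. (Section 2)
- For finite $s$, we find the sharp exponent by which the rate can deteriorate when $p<2$ or $p>2s$. (Section 3.1)
- For every non-Gaussian family, we show that the Gaussian problem can be the harder one, by an arbitrary factor, when $p<2$ or $p=\infty$. This completes the classification of universal exponents. (Section 3.2)

### 1.4 Organization

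Section 2 develops the comparison tools, proves the two halves of (1.1), and states the classification. Section 3 treats the remaining values of $p$. Section 4 gives examples, and Section 5 discusses what is left open. The longer proofs are in Appendix A.

### 1.5 Notations and Definitions

The constants $c,C$ and those hidden in $\lesssim$ and $\asymp$ may depend on the families, on $M$, and on the exponents. They never depend on $n$ or $K$. We write $\mathrm{KL}$ for the Kullback–Leibler divergence, $I(\cdot\,;\cdot)$ for mutual information, and $\mathbf 1_m$ for the all-ones vector in $\mathbb R^m$. Estimators may be truncated to $\Theta^n$. They may also be randomized, since the loss is convex.

**Definition 1.1 (Channel).** A channel is a family $W=(W_\theta)_{\theta\in\Theta}$ of laws on a standard Borel space. The quantities $\mathcal R_p(W,K)$ and $\rho_p(W,K)$ refer to independent observations from $W_{\theta_1},\dots,W_{\theta_n}$. The channel $W\otimes V$ returns independent draws from $W_\theta$ and $V_\theta$. The *erased* channel $W^{[t]}$ returns a draw from $W_\theta$ with probability $t$, and a blank symbol otherwise.

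**Definition 1.2 (Variance domination).** We write $W\succeq_L V$ if there is a signed kernel $U$ of uniformly bounded total variation with the following property. For every bounded measurable $\phi$, the function $U\phi(w)=\int\phi(v)\,U(w,dv)$ satisfies
$$\mathbb E_{W_\theta}U\phi=\mathbb E_{V_\theta}\phi,\qquad \operatorname{Var}_{W_\theta}U\phi\le L\operatorname{Var}_{V_\theta}\phi\qquad(\theta\in\Theta).$$
We abbreviate $\succeq_1$ to $\succeq$.

We use two standard facts.

- *Minimax theorem* [11, Chapter 2]. For a dominated channel and $p<\infty$, the risk $\mathcal R_p(W,K)$ is the supremum of the Bayes risks over finitely supported priors on $K$.
- *Two-prior bound* [23, Chapter 2]. Suppose two priors on $K$ have supports at $\ell_p$ distance at least $\Delta$, and the induced laws of the data are within total variation $1/2$. Then every estimator has error at least $\Delta/2$ with probability at least $1/4$ at some $\theta\in K$.

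The table collects the recurring quantities.

| Symbol | Meaning |
|---|---|
| $s$ | number of support points of $\nu$ |
| $\alpha$ | $\min\{(p+2)/4,\ 1,\ (2s+2)/(p+2)\}$ |
| $\Psi_p(x)$ | $x$ if $p\ge2$, and $n^{1-p/2}x^{p/2}$ if $1\le p<2$ |

## 2 Theoretical Results

The comparison has two steps. First, we let one model imitate another with the help of extra observations, which we call *hints*. Given a pilot estimate $a$, the hints carry about $\sum_i|\theta_i-a_i|^{2k}$ nats, where $k$ may be any positive integer up to $s$. Second, we remove the hints. For $p\ge2$ this costs $O(1)$ units of $\ell_p^p$ loss per nat. When $p\le2s$, the total cost is controlled by the loss of the pilot and can be absorbed.

### 2.1 Preliminary Lemmas

The four lemmas below are proved in Appendix A.1. Star-shapedness enters the argument only through part (d) of the first.

**Lemma 2.1.** Let $N$ be a positive integer.

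(a) If $W\succeq_LV\succeq_{L'}V'$, then $W\succeq_{LL'}V'$. Also $W^{\otimes N}\succeq_{1/N}W$.

(b) $\mathsf G_\sigma\succeq_{1/N}\mathsf G_{\sigma\sqrt N}$.

(c) $\mathsf G_\sigma^{[t]}\succeq_{C/t}\mathsf G_\sigma$ for $0<t\le1$, where $C=C(M,\sigma)$.

(d) If $K$ is star-shaped and $u\ge1$, then $\rho_p(\mathsf G_{u\sigma},K)\le u\,\rho_p(\mathsf G_\sigma,K)$.

Although Definition 1.2 involves only two moments, it controls every $\ell_p$ risk with $p<\infty$.

**Lemma 2.2 (Transfer).** Suppose $W_i\succeq V_i$ for $i=1,\dots,n$. Let $\hat\theta\in\Theta^n$ be an estimator based on independent draws from $V_{i,\theta_i}$. Then there is an estimator $\tilde\theta\in\Theta^n$, based on independent draws from $W_{i,\theta_i}$, such that
$$\mathbb E_\theta\|\tilde\theta-\theta\|_p^p\le4\,\mathbb E_\theta\|\hat\theta-\theta\|_p^p\qquad(\theta\in\Theta^n,\ 1\le p<\infty).$$

The support size appears in the next lemma.

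**Lemma 2.3 (Hints).** Let $f$ and $g$ be families as in Section 1.1, and let $k\ge1$ be an integer not exceeding the support size of $f$. There is a constant $L=L(f,g,M,k)$ such that each $a\in\Theta$ admits a channel $H^a$ with
$$f\otimes H^a\succeq_L g,\qquad \mathrm{KL}(H^a_\theta\,\|\,H^a_a)\le L|\theta-a|^{2k}\quad(\theta\in\Theta).$$

To remove hints we use fresh data. We say that a channel has *precision $t$*, with constant $\kappa\ge1$, if it admits a statistic $Z$ whose mean $\mu(\theta)$ satisfies $1/\kappa\le\mu'\le\kappa$ on $\Theta$ and
$$\log\mathbb E_\theta e^{u(Z-\mu(\theta))}\le\kappa u^2/t\qquad(|u|\le t/\kappa,\ \theta\in\Theta).\tag{2.1}$$
The channel $\mathsf G_\sigma$ has precision $\sigma^{-2}$ with $\kappa=1$. The channel $f^{[t]}$ has precision $t$ with $\kappa=\kappa(f,M)$. To see this, take $Z=Y/t$ when $Y$ is observed and $Z=0$ otherwise. Then $\mu=A'$, and the left side of (2.1) is at most $t\,\mathbb E_\theta(e^{uY/t}-1-uY/t)$.

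**Lemma 2.4 (Removing side information).** Let $1\le p<\infty$, and let $W$ have precision $t$ with constant $\kappa$. Let $(\theta,\tilde\theta)$ be a random pair in $\Theta^n\times\Theta^n$, where $\theta$ takes finitely many values. Given this pair, draw $D\sim\bigotimes_iW_{\theta_i}$. Let $\check\theta$ be a fresh draw from the conditional law of $\tilde\theta$ given $D$. Then
$$\mathbb E\|\check\theta-\theta\|_p^p\le C(\kappa,M,p)\Big[\mathbb E\|\tilde\theta-\theta\|_p^p+\Psi_p\big(I(\theta;\tilde\theta)/t\big)\Big].$$

### 2.2 Lower Bound

A Gaussian observation has infinite support and can be split into independent copies. It can therefore imitate any family to any order.

**Theorem 2.5.** For every family $f$, every $2\le p<\infty$, and every star-shaped $K\subset\Theta^n$,
$$\mathcal R_p(f,K)\gtrsim\mathcal R_p(\mathsf G,K).$$

The proof is in Appendix A.1.5.

### 2.3 Upper Bound

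A coin flip cannot be split into independent copies, so we divide the coordinates at random. By the minimax theorem, the estimator may use a prior on $K$.

**Algorithm 1.** The inputs are a finitely supported prior on $K$ and numbers $0<\epsilon\le t\le1/6$.

1. Label the coordinates independently with $1,2,3,0$, using probabilities $t,\epsilon,t,1-2t-\epsilon$. Let $S_l$ be the set with label $l$. Let $D$ consist of the labels and the observations outside $S_0$.
2. Compute a pilot $a\in\Theta^n$ from the observations in $S_1$.
3. Let $\tilde\theta$ be the imitation of a Gaussian estimator that would be available from the observations in $S_2$ together with hints from $H^{a_i}_{\theta_i}$, $i\in S_2$.
4. Draw $\check\theta(D)$ from the conditional law of $\tilde\theta$ given $D$. This does not require observing the hints.
5. Return $\hat\theta_j=\check\theta_j(D^{(j)})$ for each $j$, where $D^{(j)}$ is $D$ with coordinate $j$ erased and relabeled $0$.

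Appendix A.1.6 makes steps 2 and 3 precise and proves the following bound.

**Lemma 2.6.** Let $1\le p<\infty$, and let $q\in[2,2s]$ be finite. For every star-shaped $K\subset\Theta^n$ and all $0<\epsilon\le t\le1/6$,
$$\mathcal R_p(f^{[3t]},K)\le C\Big[\epsilon^{-p/2}\,\mathcal R_p(\mathsf G,K)+\Psi_p\Big(\frac\epsilon t\,\mathcal R_q(f^{[t]},K)\Big)\Big],$$
where $C$ does not depend on $\epsilon$ or $t$.

**Theorem 2.7.** Let $p\in[2,2s]$ be finite. For every star-shaped $K\subset\Theta^n$ and $0<t\le1/2$,
$$\mathcal R_p(f,K)\le\mathcal R_p(f^{[t]},K)\lesssim t^{-p/2}\,\mathcal R_p(\mathsf G,K).$$

*Proof.* The first inequality holds because data can be discarded. Put $r(t)=t^{p/2}\mathcal R_p(f^{[t]},K)$ and $r^*=\sup_{0<t\le1/2}r(t)$. This supremum is finite because the loss is bounded. Lemma 2.6 with $q=p$ and $\epsilon=\eta t$ gives
$$r(3t)\le3^{p/2}C\big[\eta^{-p/2}\mathcal R_p(\mathsf G,K)+\eta\,r(t)\big]\qquad(0<t\le1/6,\ 0<\eta\le1).$$
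Choose $\eta$ with $3^{p/2}C\eta\le1/2$ and take the supremum over $t$. This yields $r^*\lesssim\mathcal R_p(\mathsf G,K)$. ∎

### 2.4 Minimax Rate

**Theorem 2.8.** Let $f$ be non-Gaussian and let $1\le p\le\infty$. Then $p$ is universal for $f$ if and only if $2\le p\le2s$ and $p<\infty$. Consequently, $p$ is universal for every exponential family if and only if $2\le p\le4$.

*Proof.* Theorems 2.5 and 2.7 give sufficiency. Theorem 3.2 below excludes $p>2s$, and Theorem 3.3 excludes $p<2$ and $p=\infty$. For the last statement, a Gaussian family is equivalent to some $\mathsf G_\sigma$, so every $p$ is universal for it by Lemma 2.1(d). Among the other families, the smallest support size is $s=2$. ∎

**Remark.** At $p=2$, combining Theorem 2.8 with the Gaussian formula of [18, 21] recovers the minimax rate of [15]. For $p\notin[2,4]$, no formula involving only $K$ and $p$ can describe the rate in all families.

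## 3 Outside the Universal Range

### 3.1 Sharp Exponents

Outside the universal range, Lemma 2.6 still gives a bound once its two terms are balanced.

**Theorem 3.1.** For every family $f$, every $1\le p<\infty$, and every star-shaped $K\subset\Theta^n$,
$$\rho_p(f,K)\lesssim\rho_p(\mathsf G,K)^{\alpha},\qquad\alpha=\min\Big\{\frac{p+2}4,\ 1,\ \frac{2s+2}{p+2}\Big\}.$$

*Proof.* Theorem 2.7 covers $2\le p\le2s$. In the other cases, write $\rho=\rho_p(\mathsf G,K)$. Apply Lemma 2.6 with $t=1/6$ and $\epsilon=\eta/6$, and bound $\mathcal R_q(f^{[1/6]},K)$ by Theorem 2.7. For $0<\eta\le1$ this gives
$$\rho_p(f,K)\lesssim\eta^{-1/2}\rho+\big(\eta\,\rho_q(\mathsf G,K)^q\big)^{1/\max(p,2)}.$$
The claim is trivial if $\rho>1$, and it follows by letting $\eta\to0$ if $\rho=0$. Otherwise take $\eta=\rho^{2-2\alpha}$, so that the first term equals $\rho^\alpha$.

If $p>2s$, take $q=2s$. Jensen's inequality gives $\rho_q(\mathsf G,K)\le\rho$. The second term is therefore at most $\rho^{(2-2\alpha+2s)/p}=\rho^\alpha$.

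If $p<2$, take $q=2$. Coordinate errors are at most $2M$, so $\rho_2(\mathsf G,K)^2\lesssim\rho^p$. The second term is therefore $\lesssim\rho^{(2-2\alpha+p)/2}=\rho^\alpha$. ∎

For finite $s$ the exponent cannot be improved, even among symmetric convex sets.

**Theorem 3.2.** Let $s<\infty$, and suppose $1\le p<2$ or $2s<p<\infty$. For every sufficiently large $n$ there is an origin-symmetric polytope $K_n\subset\Theta^n$ with
$$\rho_p(f,K_n)\asymp\rho_p(\mathsf G,K_n)^\alpha\asymp n^{-1/\max(p,2)}.$$
For $p=\infty$ there is such a polytope with $\rho_\infty(f,K_n)\asymp1$ and $\rho_\infty(\mathsf G,K_n)\lesssim n^{-1/(2s+2)}$.

The proof, in Appendix A.2.1, quantifies the averaging example of Section 1.1.

### 3.2 The Gaussian Model Can Be Harder

The range of $p$ in Theorem 2.5 is also exact.

**Theorem 3.3.** Let $f$ be non-Gaussian, and suppose $1\le p<2$ or $p=\infty$. For every $\varepsilon>0$ there are $n$ and a compact star-shaped $K\subset\Theta^n$ with
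$$\rho_p(f,K)<\varepsilon\,\rho_p(\mathsf G,K).$$

The proof, in Appendix A.2.2, finds a statistic under $f$ whose mean has derivatives growing faster than $C^k\sqrt{k!}$ for every $C$. This statistic separates moment-matching priors that Gaussian data cannot separate.

## 4 Example

### 4.1 Bernoulli and Binomial Regression

For binary responses, the universal range is $[2,4]$. On the polytopes of Theorem 3.2, the normalized errors have the following orders.

| $p$ | Gaussian responses | Binary responses |
|---|---|---|
| $1$ | $n^{-2/3}$ | $n^{-1/2}$ |
| $6$ | $n^{-2/9}$ | $n^{-1/6}$ |
| $10$ | $n^{-1/5}$ | $n^{-1/10}$ |
| $\infty$ | at most $n^{-1/6}$ | $1$ |

With $m$ trials per coordinate, the universal range grows to $[2,2m+2]$. On the polytope for $p=6$, one trial gives error $n^{-1/6}$, while two trials give $n^{-2/9}$. Thus doubling the sample size can change the exponent of the minimax rate over a symmetric convex set.

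### 4.2 Generalized Linear Models with an Arbitrary Design

Let $\theta=X\beta$ for a fixed matrix $X$, with no constraint on $\beta$ other than $\|X\beta\|_\infty\le M$. The parameter set is $K_X=\operatorname{col}(X)\cap\Theta^n$. Let $h_1,\dots,h_n$ be the leverage scores, that is, the diagonal entries of the orthogonal projection onto $\operatorname{col}(X)$.

**Corollary 4.1.** For every finite $p\in[2,2s]$ and every design $X$,
$$\mathcal R_p(f,K_X)\asymp\sum_{i=1}^nh_i^{p/2}.$$

The proof is in Appendix A.3. No relation between $n$ and the rank of $X$ is needed. The corollary covers logistic regression for $2\le p\le4$, and Poisson regression for all $2\le p<\infty$.

## 5 Discussion

The rate of [15] is independent of the family because its loss lies in the range $2\le p\le4$. The two ends of this range have different causes. Below $p=2$, one nat of information can be worth an unbounded amount of loss, since it may govern many small coordinates. Above $p=2s$, the loss of a pilot no longer controls the information that an $s$-valued observation misses.

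### 5.1 Future Work

Theorem 2.8 reduces the $\ell_p$ problem to the Gaussian one, but it gives no geometric formula for the common rate. Our estimators depend on a prior, and we make no claim about computational efficiency. We have not tracked how the constants depend on $M$ and $p$. We have also not determined the sharp size of the gaps when $s=\infty$, or in the direction of Theorem 3.3.

## References

[1] L. Birgé. Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete* 65, 1983.

[2] L. D. Brown, T. T. Cai, and H. H. Zhou. Nonparametric regression in exponential families. *Ann. Statist.* 38, 2010.

[3] L. D. Brown and C.-H. Zhang. Asymptotic nonequivalence of nonparametric experiments when the smoothness index is 1/2. *Ann. Statist.* 26, 1998.

[4] Y. Deshpande, E. Abbe, and A. Montanari. Asymptotic mutual information for the balanced binary stochastic block model. *Inf. Inference* 6, 2017.

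[5] R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 1995.

[6] A. Goldenshluger. A universal procedure for aggregating estimators. *Ann. Statist.* 37, 2009.

[7] I. Grama and M. Nussbaum. Asymptotic equivalence for nonparametric generalized linear models. *Probab. Theory Related Fields* 111, 1998.

[8] C. Hirche. Quantum estimation, channel orders, and private capacity. arXiv:2610.03706, 2026.

[9] J. Körner and K. Marton. Comparison of two noisy channels. In *Topics in Information Theory*, 1977.

[10] F. Krzakala, J. Xu, and L. Zdeborová. Mutual information in rank-one matrix estimation. *IEEE Information Theory Workshop*, 2016.

[11] L. Le Cam. *Asymptotic Methods in Statistical Decision Theory*. Springer, 1986.

[12] K.-Y. Lee and T. A. Courtade. Linear models are most favorable among generalized linear models. arXiv:2006.05492, 2020.

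[13] O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113, 1999.

[14] Y. Li and M. Neykov. Minimaxity in robust nonparametric regression: from heavy-tailed to sub-Gaussian assumptions. arXiv:2611.17744, 2026.

[15] Y. Li, G. Yi, and M. Neykov. Minimaxity and efficiency in exponential family regression: from star-shaped to convex constraints. arXiv:2503.10794.

[16] M. Lou, G. Bresler, and A. Pananjady. Computationally efficient reductions between some statistical models. arXiv:2402.07717, 2024.

[17] A. Makur and Y. Polyanskiy. Comparison of channels: criteria for domination by a symmetric channel. *IEEE Trans. Inform. Theory* 64, 2018.

[18] M. Neykov. On the minimax rate of the Gaussian sequence model under bounded convex constraints. *IEEE Trans. Inform. Theory* 69, 2023.

[19] J. Neyman and E. L. Scott. Consistent estimates based on partially consistent observations. *Econometrica* 16, 1948.

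[20] T. Peng, A. Prasadan, and M. Neykov. Robust mean estimation under star-shaped constraints with heavy-tailed noise. arXiv:2604.05063, 2026.

[21] A. Prasadan and M. Neykov. Information theoretic limits of robust sub-Gaussian mean estimation under star-shaped constraints. *Ann. Statist.* 54, 2026.

[22] D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. *AISTATS*, 2016.

[23] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[24] A. Xu and M. Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. *NeurIPS*, 2017.

[25] Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* 27, 1999.

## A Deferred Proofs

### A.1 Proofs of Section 2

#### A.1.1 Proof of Lemma 2.1

(a) Compose the two kernels. For the second claim, average $\phi$ over the $N$ observations.

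(b) The mean of $N$ observations from $\mathsf G_{\sigma\sqrt N}$ is sufficient and follows $\mathsf G_\sigma$. Hence a Markov kernel turns $\mathsf G_\sigma$ into $\mathsf G_{\sigma\sqrt N}^{\otimes N}$. Markov kernels give $\succeq$ by Jensen's inequality, so (a) applies.

(c) We first record a general bound. Suppose a probability measure $\lambda$ satisfies $\lambda\le C_0V_\theta$ for all $\theta\in\Theta$, and write $\lambda\phi=\int\phi\,d\lambda$. Jensen's inequality gives $(\lambda\phi-\mathbb E_{V_\theta}\phi)^2\le C_0\operatorname{Var}_{V_\theta}\phi$. Therefore
$$\mathbb E_{V_\theta}(\phi-\lambda\phi)^2\le(1+C_0)\operatorname{Var}_{V_\theta}\phi.\tag{A.1}$$
For $V=\mathsf G_\sigma$, take $\lambda$ uniform on $[0,1]$. Set $U\phi=\lambda\phi$ on the blank symbol, and $U\phi(x)=\lambda\phi+(\phi(x)-\lambda\phi)/t$ otherwise. This preserves means, and its variance is at most $t^{-1}\mathbb E_{V_\theta}(\phi-\lambda\phi)^2$.

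(d) Let $x_0$ be a center of $K$, and let $Y$ follow $\mathsf G_{u\sigma}$ at $\theta\in K$. Then $x_0+(Y-x_0)/u$ follows $\mathsf G_\sigma$ at $x_0+(\theta-x_0)/u\in K$. Estimate this point and undo the scaling. ∎

#### A.1.2 Proof of Lemma 2.2

For a bounded measurable function $\phi$ of $n$ observations, let $U\phi$ be the result of applying the $n$ kernels, one argument at a time. Conditionally on the other arguments, each step preserves the mean and does not increase the variance. Hence
$$\mathbb E_\theta(U\phi-b)^2\le\mathbb E_\theta(\phi-b)^2\qquad(b\in\mathbb R).\tag{A.2}$$

Fix a coordinate $j$. For $u\in\Theta$, put $\phi_u=1\{\hat\theta_j>u\}$ and $b_u=1\{\theta_j>u\}$. Define
$$\tilde\phi_u=1\{U\phi_u>1/2\},\qquad\tilde\theta_j=-M+\int_{-M}^M\tilde\phi_u\,du.$$
Markov's inequality and (A.2) give $\mathbb P_\theta(\tilde\phi_u\ne b_u)\le4\,\mathbb P_\theta(\phi_u\ne b_u)$.

Let $E_+\subset[\theta_j,M]$ and $E_-\subset[-M,\theta_j)$ be the sets of $u$ with $\tilde\phi_u\neq b_u$. Then $\tilde\theta_j-\theta_j=|E_+|-|E_-|$. Each set lies on one side of $\theta_j$, so $|E_\pm|^p\le\int_{E_\pm}p|u-\theta_j|^{p-1}du$. It follows that
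$$\mathbb E_\theta|\tilde\theta_j-\theta_j|^p\le4\int_{-M}^Mp|u-\theta_j|^{p-1}\,\mathbb P_\theta(\phi_u\ne b_u)\,du=4\,\mathbb E_\theta|\hat\theta_j-\theta_j|^p.$$
Summing over $j$ proves the lemma. ∎

#### A.1.3 Proof of Lemma 2.3

All constants in this proof are uniform in $a,\theta\in\Theta$.

*Step 1: nearly unbiased estimates of powers.* We construct functions $\psi_0,\dots,\psi_{k-1}$, depending on $a$, such that for $Y\sim f_\theta$,
$$|\psi_j|\le C,\qquad|\mathbb E_\theta\psi_j(Y)-(\theta-a)^j|\le C|\theta-a|^k.\tag{A.3}$$
Choose a compact interval $J$ whose interior contains $k$ support points of $\nu$. Write $\partial_\theta^if_\theta|_{\theta=a}=P_if_a$, where $P_i$ is a monic polynomial of degree $i$. The Gram matrix $\Gamma=(\int_JP_iP_lf_a\,d\nu)_{0\le i,l<k}$ is invertible and continuous in $a$. Set
$$\psi_j=j!\,1_J\sum_{l<k}(\Gamma^{-1})_{jl}P_l.$$
The derivatives of $\theta\mapsto\mathbb E_\theta\psi_j$ at $a$ agree with those of $(\theta-a)^j$ up to order $k-1$. Its $k$th derivative is bounded on $\Theta$. Taylor's theorem gives (A.3).

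*Step 2: an importance sample.* Write $g_\theta(x)=e^{\theta x-B(\theta)}$. Choose $\delta>0$ such that $[-M-5\delta,M+5\delta]$ lies in the interior of $\{B<\infty\}$. For $b\in\Theta$, define the probability density
$$q_b(x)=g_b(x)e^{5\delta|x|}/z(b),$$
whose normalizing constant satisfies $1\le z(b)\le C$. Let $b(\theta)=a$ if $|\theta-a|\le\delta$, and $b(\theta)=\theta$ otherwise. Put $\Lambda(\theta,x)=g_\theta(x)/q_{b(\theta)}(x)$.

When $|\theta-a|\le\delta$,
$$\Lambda(\theta,x)=z(a)\exp\{(\theta-a)x-B(\theta)+B(a)-5\delta|x|\}.$$
In this region, the $\theta$-derivatives of orders $0,\dots,k$ are bounded by $C(1+|x|)^ke^{-4\delta|x|}\le Ce^{-3\delta|x|}$. When $|\theta-a|>\delta$, we have $\Lambda(\theta,x)=z(\theta)e^{-5\delta|x|}$. Define
$$w_0(x,y)=\sum_{j<k}\frac{\partial_\theta^j\Lambda(a,x)}{j!}\psi_j(y),\qquad r(\theta,x)=\Lambda(\theta,x)-\mathbb E_\theta w_0(x,Y).$$
For a constant $C_1$,
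$$|w_0(x,y)|\le C_1e^{-3\delta|x|},\qquad|r(\theta,x)|\le C_1|\theta-a|^ke^{-3\delta|x|}.$$
For $|\theta-a|\le\delta$, the second bound follows from Taylor's theorem and (A.3). For $|\theta-a|>\delta$, it follows by bounding the two terms of $r$ separately.

*Step 3: the hint.* Put $E(x)=C_1(2M)^ke^{-3\delta|x|}$. The channel $H^a_\theta$ returns a pair $(X,\xi)$. Here $X\sim q_{b(\theta)}$ and, given $X$, the sign $\xi\in\{\pm1\}$ has mean $r(\theta,X)/E(X)$. At $\theta=a$ the sign is fair.

The divergences $\mathrm{KL}(q_\theta\|q_a)$ are bounded, because $|\log(q_\theta/q_a)|\le2M|x|+C$ and the first absolute moments of $q_\theta$ are bounded. A sign with mean $u$ has divergence at most $u^2$ from a fair sign. The chain rule therefore gives
$$\mathrm{KL}(H^a_\theta\|H^a_a)\le C\,1\{|\theta-a|>\delta\}+\Big(\frac{|\theta-a|}{2M}\Big)^{2k}\le C|\theta-a|^{2k}.$$

*Step 4: the kernel.* Let $w=w_0(X,Y)+E(X)\xi$, where $Y\sim f_\theta$ is independent of the hint. Then $\mathbb E_\theta[w\mid X]=\Lambda(\theta,X)$ and $|w|\le Ce^{-3\delta|X|}$. Let $\lambda$ be the law $g_0$ conditioned on a compact set of positive probability, so that $\lambda\le C_0g_\theta$ for all $\theta\in\Theta$. Set
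$$U\phi=\lambda\phi+w\,(\phi(X)-\lambda\phi).$$
This is a signed kernel of bounded total variation. The definition of $\Lambda$ gives $\mathbb E_\theta U\phi=\mathbb E_{g_\theta}\phi$. Since $q_{b(\theta)}(x)\le Cg_\theta(x)e^{6\delta|x|}$,
$$\operatorname{Var}_\theta U\phi\le\mathbb E_\theta\big[w^2(\phi(X)-\lambda\phi)^2\big]\le C\,\mathbb E_{g_\theta}(\phi-\lambda\phi)^2.$$
By (A.1), the right side is at most $C\operatorname{Var}_{g_\theta}\phi$. ∎

#### A.1.4 Proof of Lemma 2.4

Given $D$, let $(\theta',\tilde\theta')$ be a conditionally independent copy of $(\theta,\tilde\theta)$. We may take $\check\theta=\tilde\theta'$. Put
$$v=\tilde\theta-\tilde\theta',\qquad\psi_i=\operatorname{sgn}(v_i)|v_i|^{p-1},$$
and write
$$d=\mathbb E\|v\|_p^p,\qquad e=\mathbb E\|\tilde\theta-\theta\|_p^p,\qquad\iota=I(\theta;\tilde\theta).$$
By the triangle inequality, it suffices to prove $d\le C(e+\Psi_p(\iota/t))$.

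Let $Z=(Z_1,\dots,Z_n)$ be the statistics in (2.1), and apply $\mu$ coordinatewise. Exchanging the two pairs preserves the joint law and changes the sign of $\psi$. Hence
$$\mathbb E\langle\psi,\mu(\theta)-\mu(\theta')\rangle=2\,\mathbb E\langle\psi,\mu(\theta)-Z\rangle.\tag{A.4}$$

For the left side, the bounds on $\mu'$ give
$$\psi_i\big(\mu(\theta_i)-\mu(\theta_i')\big)\ge\kappa^{-1}|v_i|^p-\kappa|\psi_i|\big(|\tilde\theta_i-\theta_i|+|\tilde\theta_i'-\theta_i'|\big).$$
By Young's inequality, or directly when $p=1$, the left side of (A.4) is at least $d/(2\kappa)-Ce$.

For the right side, note that $(\theta,\tilde\theta,D)\to\theta'\to\tilde\theta'$ is a Markov chain. Thus
$$I(\tilde\theta';\theta,\tilde\theta,D)\le I(\tilde\theta';\theta')=\iota.$$
For $0<u\le\kappa^{-1}(2M)^{1-p}$, consider
$$T=ut\langle\psi,\mu(\theta)-Z\rangle-\kappa u^2t\|\psi\|_2^2.$$
Under the product of the laws of $\tilde\theta'$ and $(\theta,\tilde\theta,D)$, the variables $\psi$ and $D$ are independent given $\theta$. By (2.1), $\exp(T)$ has mean at most $1$ under this product law. The Donsker–Varadhan inequality then gives $\mathbb ET\le\iota$ under the true law. Combining this with (A.4),
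$$\frac d{2\kappa}\le Ce+\frac{2\iota}{ut}+2\kappa u\,\mathbb E\|\psi\|_2^2.\tag{A.5}$$

If $p\ge2$, then $\|\psi\|_2^2\le(2M)^{p-2}\|v\|_p^p$. Taking $u$ to be a small constant gives $d\le C(e+\iota/t)$.

If $p<2$, then $\psi_i^2\le h^{p-2}|v_i|^p+h^{2p-2}$ for every $h\in(0,1]$. Taking $u=ch^{2-p}$ with $c$ small gives
$$d\le C\big(e+h^{p-2}\iota/t+nh^p\big).$$
When $0<\iota\le nt$, choose $h^2=\iota/(nt)$. When $\iota=0$, let $h\to0$. When $\iota>nt$, the claim follows from $d\le(2M)^pn$. ∎

#### A.1.5 Proof of Theorem 2.5

Let $k=\lceil p/2\rceil$. Lemma 2.3, applied to the pair $(\mathsf G,f)$, gives channels with $\mathsf G\otimes H^a\succeq_Lf$. With $N=\lceil L\rceil$, Lemma 2.1(a) gives $(\mathsf G\otimes H^a)^{\otimes N}\succeq f$.

Fix $\sigma\le N^{-1/2}$, a finitely supported prior on $K$, and $\zeta>0$. One sample from $\mathsf G_{\sigma/\sqrt3}$ can be turned into three samples $X,X',X''$ that are independent given $\theta$ and follow $\mathsf G_\sigma$, $\mathsf G^{\otimes N}$ and $\mathsf G_\sigma$. Choose a pilot $a=a(X)\in\Theta^n$ with
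$$\mathbb E\|a-\theta\|_p^p\le\mathcal R_p(\mathsf G_\sigma,K)+\zeta.$$
By rounding, we may assume that $a$ takes finitely many values.

For each $i$, draw $N$ hints from $H^{a_i}_{\theta_i}$, independently given $\theta$ and the data. Applying Lemma 2.2 for each value of $a$ yields a function $\tilde\theta$ of $a$, $X'$ and the hints with
$$\mathbb E\|\tilde\theta-\theta\|_p^p\le4(\mathcal R_p(f,K)+\zeta).$$
Mutual information is at most the average divergence from any fixed reference law. Given $(X,X')$, we use the product of the laws $H^{a_i}_{a_i}$ as the reference for the hints. With data processing, this gives
$$I(\theta;\tilde\theta\mid X,X')\le NL\,\mathbb E\sum_i|\theta_i-a_i|^{2k}\le C(\mathcal R_p(\mathsf G_\sigma,K)+\zeta).\tag{A.6}$$

Apply Lemma 2.4 conditionally on $(X,X')$, with $D=X''$ and $t=\sigma^{-2}$. The resulting estimator uses no hints. Letting $\zeta\to0$ and using the minimax theorem, we obtain
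$$\mathcal R_p(\mathsf G_{\sigma/\sqrt3},K)\le C\,\mathcal R_p(f,K)+C\sigma^2\,\mathcal R_p(\mathsf G_\sigma,K),$$
where $C$ does not depend on $\sigma$. By Lemma 2.1(d), the last term is at most $3^{p/2}C\sigma^2\mathcal R_p(\mathsf G_{\sigma/\sqrt3},K)$. It can therefore be absorbed when $\sigma$ is a small constant. A second use of Lemma 2.1(d) gives
$$\mathcal R_p(\mathsf G,K)\le(\sqrt3/\sigma)^p\,\mathcal R_p(\mathsf G_{\sigma/\sqrt3},K)\lesssim\mathcal R_p(f,K).\qquad∎$$

#### A.1.6 Proof of Lemma 2.6

Let $k=\lceil q/2\rceil\le s$. By Lemmas 2.3 and 2.1(a,b), there is a constant $\sigma_0\ge1$ such that $f\otimes H^a\succeq\mathsf G_{\sigma_0}$ for all $a\in\Theta$. By Lemma 2.1(a–c), we also have $\mathsf G_{\sigma_0}^{[\epsilon]}\succeq\mathsf G_{\sigma_0\sqrt N}$ with $N=\lceil C/\epsilon\rceil$. Lemmas 2.2 and 2.1(d) then give
$$\mathcal R_p(\mathsf G_{\sigma_0}^{[\epsilon]},K)\le C\epsilon^{-p/2}\mathcal R_p(\mathsf G,K).\tag{A.7}$$
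Fix a finitely supported prior on $K$ and $\zeta>0$. The data $D$ of Algorithm 1 can be generated from $f^{[3t]}$ by random thinning and labeling.

*Step 1: the pilot.* The observations in $S_1$ follow $f^{[t]}$. Choose a finitely valued $a=a(S_1,Y_{S_1})\in\Theta^n$ with
$$\mathbb E\|a-\theta\|_q^q\le\mathcal R_q(f^{[t]},K)+\zeta.$$

*Step 2: the estimator with hints.* Take an estimator for $\mathsf G_{\sigma_0}^{[\epsilon]}$ that is minimax up to $\zeta$. It consists of one estimator of the whole vector $\theta$ for each possible set $S$ of observed coordinates. For each $S$ and each value of $a$, apply Lemma 2.2, using $f\otimes H^{a_i}\succeq\mathsf G_{\sigma_0}$ for $i\in S$ and trivial channels elsewhere.

Draw hints from $H^{a_i}_{\theta_i}$ for $i\in S_2$, independently given $(\theta,D)$. Let $\tilde\theta$ be the transferred estimator for $S=S_2$. Given $(\theta,S_1,Y_{S_1},S_2)$, its inputs have exactly the product law required by Lemma 2.2. Moreover, $S_2$ is independent of $\theta$ and contains each index independently with probability $\epsilon$. Hence (A.7) gives
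$$\mathbb E\|\tilde\theta-\theta\|_p^p\le C\epsilon^{-p/2}\mathcal R_p(\mathsf G,K)+4\zeta.\tag{A.8}$$

Let $\mathcal F=(S_1,S_2,Y_{S_1\cup S_2})$. Given $(\theta,S_1,Y_{S_1})$, each index lies in $S_2$ with probability at most $\epsilon/(1-t)\le2\epsilon$. As in (A.6),
$$I(\theta;\tilde\theta\mid\mathcal F)\le L\,\mathbb E\sum_{i\in S_2}|\theta_i-a_i|^{2k}\le C\epsilon\big(\mathcal R_q(f^{[t]},K)+\zeta\big).\tag{A.9}$$

*Step 3: removing the hints.* Let $F$ be the complement of $S_1\cup S_2$. Given $(\mathcal F,\theta,\tilde\theta)$, the data on $F$ are independent draws from $f_{\theta_i}^{[t']}$, where $t'=t/(1-t-\epsilon)\in[t,1]$. Apply Lemma 2.4 to the conditional law of $(\theta_F,\tilde\theta_F)$ given $\mathcal F$. Since $|F|\le n$ and $\Psi_p$ is increasing and concave, averaging over $\mathcal F$ gives
$$\mathbb E\sum_{j\in F}|\check\theta_j(D)-\theta_j|^p\le C\Big[\mathbb E\|\tilde\theta-\theta\|_p^p+\Psi_p\big(I(\theta;\tilde\theta\mid\mathcal F)/t\big)\Big].\tag{A.10}$$

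*Step 4: all coordinates.* The pair $(\theta,D^{(j)})$ has the law of $(\theta,D)$ conditioned on $j\in S_0$. This event has probability at least $1/2$ and implies $j\in F$. Therefore
$$\mathbb E|\hat\theta_j-\theta_j|^p\le2\,\mathbb E\big[1\{j\in F\}\,|\check\theta_j(D)-\theta_j|^p\big].$$
Sum over $j$, insert (A.8)–(A.10), and let $\zeta\to0$. The resulting bound holds for every finitely supported prior, so the minimax theorem proves the lemma. ∎

### A.2 Proofs of Section 3

#### A.2.1 Proof of Theorem 3.2

*Step 1: two priors with the same mixture.* We find $a\in(0,M/4)$ and constants $c>0$ and $0<\delta_0\le\min(1,M/4)$ with the following property. For every $0<\delta\le\delta_0$, there are probability measures $\pi_0,\pi_1$ on $[a,a+\delta]$ such that
$$\int f_\theta\,d\pi_1=\int f_\theta\,d\pi_0,\qquad\int\theta\,d\pi_1-\int\theta\,d\pi_0=\gamma:=c\delta^s.\tag{A.11}$$

Let $y_1,\dots,y_s$ be the support points of $\nu$, and put
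$$F(\theta)=\big(\mathbb P_\theta(Y=y_1),\dots,\mathbb P_\theta(Y=y_s),\theta\big).$$
The components of $F$ are analytic on $\mathbb R$. They are linearly independent: the first $s$ are bounded and are distinct exponentials times a common factor, while the last is unbounded. Their Wronskian is therefore nonzero at some $a\in(0,M/4)$. In other words, $F(a),F'(a),\dots,F^{(s)}(a)$ form a basis of $\mathbb R^{s+1}$.

For $0\le i\le s$, let $\tau_i$ be the signed measure representing the $i$th forward difference quotient at $a$ with step $\delta/s$. Its total variation is $(2s/\delta)^i$, and $\int F\,d\tau_i\to F^{(i)}(a)$ as $\delta\to0$. For small $\delta$, some combination $\tau$ of the $\tau_i$ with bounded coefficients therefore satisfies $\int F\,d\tau=(0,\dots,0,1)$.

The measure $\tau$ has total mass zero, because the first $s$ components of $F$ sum to one. Its total variation is at most $C\delta^{-s}$. For small $c$, the positive and negative parts of $\gamma\tau$ thus have a common mass of at most one. Adding the missing mass at $a$ to each gives $\pi_1$ and $\pi_0$.

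*Step 2: the polytope.* Write $n=2m+N$ and $\Sigma=\delta^s\sqrt m$. We will choose the parameters so that $\Sigma\to\infty$. Let $\eta\le M/2$ be a small constant and $\lambda=\eta/(\gamma\sqrt N)$. For $v\in\mathbb R^m$, write $\bar v$ for the average of its entries. Define
$$K_n=\big\{(z\mathbf 1_m,\ z\mathbf 1_m+v,\ \lambda\bar v\,\mathbf 1_N):z\in\mathbb R,\ \|v\|_\infty\le\delta\big\}\cap\Theta^n.$$
This is an origin-symmetric polytope.

*Step 3: the Gaussian upper bound.* Let $\bar Y_1,\bar Y_2$ be the sample means of the first two blocks. Estimate every entry of these blocks by $\bar Y_1$, and every entry of the third by $\lambda(\bar Y_2-\bar Y_1)$. Once $\Sigma\ge1$, we have $m^{-1/2}\le\delta$. Hence
$$\mathcal R_p(\mathsf G,K_n)\lesssim m\delta^p+N^{1-p/2}\Sigma^{-p},\qquad\rho_\infty(\mathsf G,K_n)\lesssim\delta+N^{-1/2}\Sigma^{-1}.\tag{A.12}$$

*Step 4: the lower bound for $f$.* Fix $z$ at the mean of $\pi_0$. Under hypothesis $j\in\{0,1\}$, draw the numbers $z+v_i$ independently from $\pi_j$, and condition on $|\bar v-j\gamma|\le\gamma/4$. By Chebyshev's inequality, this event fails with probability at most $16\delta^2/(m\gamma^2)$, which is below $1/10$ for large $\Sigma$. Both conditioned priors are supported on $K_n$. Their supports are at $\ell_p$ distance at least $\eta N^{1/p-1/2}/2$.

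The third block has Euclidean norm at most $2\eta$. By Pinsker's inequality, replacing its parameters by zero changes the law of the data by at most $C\eta\le1/10$ in total variation. Removing the conditioning then costs at most another $1/10$. By (A.11), the two resulting laws coincide. The original laws are thus within total variation $2/5$, and the two-prior bound gives
$$\mathcal R_p(f,K_n)\gtrsim N^{1-p/2},\qquad\rho_\infty(f,K_n)\gtrsim N^{-1/2}.\tag{A.13}$$

*Step 5: the parameters.* If $p<2$, take $\delta=\delta_0$ and $m=\lfloor n^{(2-p)/(2+p)}\rfloor$. Then $N\asymp n$, and both terms of the first bound in (A.12) are of order $m$. Hence
$$\rho_p(\mathsf G,K_n)\lesssim n^{-2/(p+2)},\qquad\rho_p(f,K_n)\gtrsim n^{-1/2}.$$

If $2s<p<\infty$, take $N\in\{1,2\}$ and $\delta=n^{-(p+2)/(p(2s+2))}$. Then $m\delta^p\asymp\Sigma^{-p}\asymp n^{-(p-2s)/(2s+2)}$. Hence
$$\rho_p(\mathsf G,K_n)\lesssim\delta,\qquad\rho_p(f,K_n)\gtrsim n^{-1/p}.$$

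In both cases $\Sigma\to\infty$ and $\rho_p(\mathsf G,K_n)^\alpha\lesssim n^{-1/\max(p,2)}\lesssim\rho_p(f,K_n)$. Theorem 3.1 shows that all three quantities have the same order.

For $p=\infty$, take $N\in\{1,2\}$ and $\delta=n^{-1/(2s+2)}$. Then $\Sigma\asymp1/\delta$, and (A.12) and (A.13) give the claim. ∎

#### A.2.2 Proof of Theorem 3.3

*Step 1: a statistic with rapidly growing derivatives.* Fix a compact set $J$ with $\nu(J)>0$. We claim that for $\phi(y)=y$ or for $\phi=1_J$, the function $\Phi(\theta)=\mathbb E_\theta\phi(Y)$ satisfies
$$\sup_{k\ge1}\ \varepsilon^k|\Phi^{(k)}(0)|/\sqrt{k!}=\infty\quad\text{for every }\varepsilon>0.\tag{A.14}$$

Suppose that both choices fail. Both functions are analytic near $0$, with Taylor coefficients bounded by $C^{k+1}/\sqrt{k!}$. They therefore extend to entire functions of order at most $2$. The first is $A'$, so $A$ extends to an entire function. The second equals $e^{-A}\ell$, where $\ell(z)=\int_Je^{zy}\,d\nu(y)$ is entire, of order at most $1$, and not identically zero.

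The functions $e^{-A}\ell$ and $\ell$ have the same zeros. By Hadamard's factorization theorem, their ratio is the exponential of a polynomial of degree at most $2$. Thus $A$ is quadratic near $0$, so $f$ is Gaussian. This contradiction proves (A.14).

Fix such a $\phi$. Its variance is bounded on $\Theta$. Below, $c$ and $C$ do not depend on $\varepsilon$.

*Step 2: the priors.* Given $\varepsilon\in(0,1)$, choose $k\ge1$ with $\varepsilon^k|\Phi^{(k)}(0)|\ge30\sqrt{k!}/\varepsilon$. Changing the sign of $\phi$ if necessary, assume that $\Phi^{(k)}(0)>0$.

For $h>0$, put mass $2^{1-k}\binom kl$ at each point $lh$, $0\le l\le k$. The points with $k-l$ even form a probability measure $\pi_1$, and the others form a probability measure $\pi_0$. Let
$$\beta=2^{1-k}h^k,\qquad m=\lfloor1/(100\beta^2k!)\rfloor.$$
We will take $h$ sufficiently small, and in particular $kh\le\min(\varepsilon,M)$.

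By the mean value theorem for finite differences, $\int\Phi(ux)\,d(\pi_1-\pi_0)(x)=\beta u^k\Phi^{(k)}(x_u)$ for some $x_u\in[0,kh]$. For small $h$, it follows that
$$\int\Phi(ux)\,d(\pi_1-\pi_0)(x)\ge\frac2{\varepsilon\sqrt m}\qquad(\varepsilon\le u\le1).\tag{A.15}$$
Apply the same mean value theorem to the standard normal density $\varphi$. Since $\int(\varphi^{(k)})^2/\varphi=k!$, dominated convergence gives, as $h\to0$,
$$\chi^2(\pi_j*\varphi\,\|\,\pi_{1-j}*\varphi)=\beta^2(k!+o(1))\qquad(j=0,1).\tag{A.16}$$

Let $V$ be the set of pairs $(v,v')\in\{0,h,\dots,kh\}^{2m}$ such that
$$\sum_{i=1}^m\big(\Phi(uv_i)-\Phi(uv_i')\big)\ge\sqrt m/\varepsilon\qquad\text{for all }u\in[\varepsilon,1].\tag{A.17}$$
Under $\pi_1^{\otimes m}\otimes\pi_0^{\otimes m}$, this sum has mean at least $2\sqrt m/\varepsilon$ by (A.15). Its deviation from the mean is a combination of $2(k+1)$ centered multinomial counts, with coefficients $\pm(\Phi(ulh)-\Phi(0))$. The supremum of this deviation over $u$ therefore has expectation at most $Ck^2h\sqrt m$. Hence $V$ has probability at least $9/10$ for small $h$.

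*Step 3: the set.* Let $n_0=\lceil\varepsilon^{-2}\rceil$, $\eta=\min(M,1/10)$, and $N\ge1$. For $(v,v')\in V$, define
$$\theta^+=(M\mathbf 1_{n_0},\,v,\,v',\,\eta N^{-1/2}\mathbf 1_N),\qquad\theta^-=(M\mathbf 1_{n_0},\,v',\,v,\,-\eta N^{-1/2}\mathbf 1_N).$$
Let $K$ consist of all vectors $u\theta^\pm$ with $0\le u\le1$. This set is compact and star-shaped about the origin.

*Step 4: the Gaussian lower bound.* Draw $(v,v')$ from $\pi_1^{\otimes m}\otimes\pi_0^{\otimes m}$ conditioned on $V$, and compare the laws of $\theta^+$ and $\theta^-$ as priors. Without the conditioning, (A.16) bounds the divergence between the laws of the Gaussian data by
$$2m\beta^2(k!+o(1))+2\eta^2\le1/20.$$
With the conditioning, their total variation distance is at most $\sqrt{1/40}+2/10<1/2$. Applying the two-prior bound to the last block gives
$$\mathcal R_p(\mathsf G,K)\ge cN^{1-p/2},\qquad\rho_\infty(\mathsf G,K)\ge cN^{-1/2}.$$

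*Step 5: the upper bound for $f$.* Suppose that the parameter is $u\theta^\omega$, where $\omega=\pm1$. The first block consists of $n_0$ observations from $f_{uM}$. Truncating their mean to $A'([0,M])$ and inverting $A'$ gives $\hat u\in[0,1]$ with $\mathbb E(\hat u-u)^2\le C\varepsilon^2$.

Let $\hat\omega$ be the sign of the difference between the sums of $\phi(Y_i)$ over the second and third blocks. If $u\ge\varepsilon$, then (A.17) and Chebyshev's inequality give $\mathbb P(\hat\omega\ne\omega)\le C\varepsilon^2$. Since
$$|\hat\omega\hat u-\omega u|\le|\hat u-u|+2u\,1\{\hat\omega\ne\omega\},$$
we obtain $\mathbb E(\hat\omega\hat u-\omega u)^2\le C\varepsilon^2$ for every $u\in[0,1]$.

Use the estimator $(\hat uM\mathbf 1_{n_0},\,0,\,0,\,\hat\omega\hat u\,\eta N^{-1/2}\mathbf 1_N)$. For $p=\infty$, take $N=1$. The risk is then at most $C\varepsilon+kh\le C\varepsilon$. For $p<2$, the estimator gives
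$$\mathcal R_p(f,K)\le C(n_0+2m)+C\varepsilon^pN^{1-p/2},$$
and the second term dominates when $N$ is large. In both cases $\rho_p(f,K)\le C\varepsilon\,\rho_p(\mathsf G,K)$ and $\rho_p(\mathsf G,K)>0$. Since $\varepsilon$ was arbitrary, the theorem follows. ∎

### A.3 Proof of Corollary 4.1

By Theorems 2.5 and 2.7, it suffices to treat $\mathsf G$. The least squares estimator of $\theta_i$ has error $N(0,h_i)$, which gives the upper bound.

For the lower bound, let $u_1,\dots,u_n\in\mathbb R^d$ be the rows of a matrix whose columns form an orthonormal basis of $\operatorname{col}(X)$. Then $\sum_iu_iu_i^\top=\mathbf I_d$ and $h_i=\|u_i\|_2^2$. Reparametrize so that $\theta_i=\langle u_i,\beta\rangle$. Put $\omega=\pi/(2M)$, and give $\beta$ the prior density
$$\varpi(\beta)\propto\prod_i\cos^4(\omega\theta_i)\,1\{|\theta_i|\le M\}.$$
This density is twice continuously differentiable and has compact support. Its Fisher information matrix is therefore
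$$\mathbf J=-\mathbb E\,\nabla^2\log\varpi=4\omega^2\sum_i\mathbb E[\sec^2(\omega\theta_i)]\,u_iu_i^\top.$$

Suppose $u_i\ne0$. By Prékopa's theorem, the marginal density of $\theta_i$ on $\Theta$ is $\cos^4(\omega x)$ times an even log-concave function. That function is nonincreasing in $|x|$, while $\sec^2(\omega x)$ is increasing in $|x|$. Chebyshev's association inequality gives
$$\mathbb E\sec^2(\omega\theta_i)\le\frac{\int_\Theta\cos^2(\omega x)\,dx}{\int_\Theta\cos^4(\omega x)\,dx}=\frac43.$$
Hence $\mathbf J$ has operator norm at most $16\omega^2/3$. The van Trees inequality [5] shows that every estimator satisfies
$$\mathbb E(\hat\theta_i-\theta_i)^2\ge u_i^\top(\mathbf I_d+\mathbf J)^{-1}u_i\ge\frac{h_i}{1+16\omega^2/3}.$$
Since $p\ge2$, Jensen's inequality gives $\mathbb E|\hat\theta_i-\theta_i|^p\gtrsim h_i^{p/2}$. Summing over $i$ proves the lower bound. ∎
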